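\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\Rind}{R_{\mathrm{ind}}}
\newcommand{\Ragg}{R_{\mathrm{agg}}}

\title{Coherent Imputation for All Subgroups:\\ A Statistical Characterization of Hilbert Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A table of imputed counterfactual outcomes implies, by averaging, an estimate for every subgroup. We ask when one table can be nearly minimax for all subgroups, from individuals to the whole treated sample, under Gaussian noise and squared error. We call the unavoidable factor lost in root mean squared error the price of coherence. For outcome models that are linear in the features, with coefficients in the unit ball of a Banach space, we prove that the worst price over designs lies between $D^{1/3}/10$ and $1.12D$, where $D$ is the distance of the space from a Hilbert space. The lower bound holds for all imputation rules, including nonlinear ones. A Hilbert norm is therefore necessary and sufficient, up to equivalence, for a bounded price in all designs. We also find the exact order of the price in three settings. For a Hilbert ball whose radius is known within a factor $\Lambda$, the worst price is of order $\sqrt{\Lambda}$ once the dimension is at least $\Lambda^2$. For $M$ prespecified subgroups, the worst price over symmetric convex models is of order $\sqrt{\log M}$, but $\sqrt{M}$ if the weights must be chosen without outcomes. For H\"older smoothness $\alpha>d/2$ and a regular random design with $n$ units per group, it is of order $n^{d^2/(2(2\alpha+d)^2)}$.
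\end{abstract}

{\small\textbf{\textit{Keywords---}} Missing value imputation, subgroup analysis, minimax estimation, covariate balance, reproducing kernel Hilbert space, Banach--Mazur distance.}

\section{Introduction}

A program evaluation is read at several resolutions. A sponsor asks for the average effect on the treated (ATT), an administrator asks for the effect in a region or an age group, and a participant asks about one person \cite{LM16}. The answers should add up. They do so automatically if the analyst imputes one counterfactual outcome per treated unit and computes everything else by averaging. The difficulty is that an imputation tuned for individuals accepts biases that may accumulate in a subgroup, while one tuned for large groups may be too noisy for an individual.

Hur and Liang \cite{HL24} made agreement between resolutions a design principle. Their convexified matching method chooses a coupling of treated and control units, without looking at outcomes, whose individual estimates average to a prescribed ATT estimate. Their intervals assume that the outcome function belongs to a reproducing kernel Hilbert space (RKHS), and they use an estimate of its norm. The construction protects the two extreme resolutions. This paper asks what is possible when the subgroups in between matter as well. Can one imputation be almost as accurate, for each subgroup, as the best estimator built for that subgroup alone?

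For a single subgroup the problem is well understood. In a symmetric convex model, a weighted sum of control outcomes is nearly minimax \cite{Don94}, and the model determines how imbalance should be measured. Lipschitz models lead to matching \cite{Kal20,AK21}. Models with an $\ell_1$ bound on the coefficients lead to balancing in the maximum norm \cite{Zub15,AIW18}. RKHS balls lead to kernel balancing \cite{Kal20,HMZ19}. In this last case the optimal weights are those of kernel ridge regression and depend linearly on the target \cite{Spe79,HMZ19}, so that one fit serves every subgroup. In the other cases the separately optimal estimates need not add up. It is natural to hope that they can be reconciled at a small cost, if necessary by a nonlinear method.

Our main result shows that this is impossible in general. For a linear outcome model with coefficients in a norm ball, the cost of reconciliation in the worst design is polynomially equivalent to the distance of the norm from a Hilbert norm (Theorem~\ref{thm:main}). The constants do not depend on the dimension. The lower bound covers all measurable rules, and it holds even if the treated and control covariates match exactly. Within a Hilbert model, the radius must be known too. If it is known only within a factor $\Lambda$ and the dimension is at least $\Lambda^2$, then in the worst design no data-driven tuning improves by more than a constant factor on a fixed guess, which costs order $\sqrt{\Lambda}$ (Theorem~\ref{thm:radius}).

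We then ask what can be recovered in other symmetric convex models. A list of $M$ prespecified subgroups can always be served at a cost of order $\sqrt{\log M}$. If the weights must be chosen without outcomes, as in matching, the cost rises to order $\sqrt{M}$. Both orders are sharp in the worst case (Theorem~\ref{thm:list}). Finally, the conflict is present in the usual nonparametric setting. For H\"older smoothness above $d/2$ and covariate densities bounded above and below, we find the exact tradeoff between individual and subgroup accuracy (Theorem~\ref{thm:holder}).

Several earlier lines of work are close to ours. Bickel and Ritov \cite{BR03} asked when a rate-optimal function estimate can be plugged into many functionals efficiently, and found obstructions for large families of functionals. Lower bounds on the bias--variance tradeoff \cite{Low95,BL96,DSH23} supply the mechanism behind our H\"older result. The tension between unit-level and pooled fit appears in synthetic control \cite{BFR22}, and aggregation constraints are the subject of forecast reconciliation \cite{HAAS11,HK26}. In functional analysis, Hilbert spaces are characterized by the existence of bounded linear projections onto all closed subspaces \cite{LT71}. That theorem corresponds to linear rules with noiseless data. It says nothing about nonlinear rules, which without noise lose at most a factor of two in every norm. To our knowledge, the necessity of a Hilbert norm for arbitrary rules under noise is new. The proof combines the dual description of Hilbert space factorization \cite{LP68,Pis86} with an argument modeled on tracing attacks in data privacy \cite{DSSUV15}.

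\paragraph{Notation} We write $|\cdot|$ for the Euclidean norm of a vector and for the size of a set. The bracket $\langle\cdot,\cdot\rangle$ is an inner product or a dual pairing, and $\|\cdot\|_*$ is the norm dual to $\|\cdot\|$. For a vector $f$ and a nonempty index set $S$, let $\bar f_S=|S|^{-1}\sum_{j\in S}f_j$. The positive constants $c,C$ may change between lines. They are absolute, except in Section~\ref{sec:holder} and the corresponding proof.

\section{Formulation: The Price of Coherence}

\subsection{Setup}

Let $\cT$ and $\cC$ be finite sets of treated and control units with fixed covariates $x_i$. Write $f_i=f_0(x_i)$ for the mean outcome of unit $i$ under control. We observe
\[
Y_i=f_i+\sigma\varepsilon_i,\qquad i\in\cC,
\]
where the $\varepsilon_i$ are independent standard normal variables and $\sigma>0$ is known. A \emph{design} consists of the two lists of covariates and the noise level $\sigma$. It is \emph{matched} if the two lists are identical. A \emph{model} is a compact convex set $K=-K$ of possible vectors $f\in\R^{\cT\cup\cC}$. A class of functions defines a model by evaluation at the covariates and closure.

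As in \cite{HL24}, the targets are the counterfactual means $f_j$ for $j\in\cT$. An \emph{imputation rule} is a measurable, possibly randomized map from the control outcomes to a vector $(\widehat Y_j)_{j\in\cT}$. It may depend on the design and the model. Treated outcomes with unrestricted means and independent errors act only as a source of randomization, so we omit them. A rule is \emph{linear} if $\widehat Y_j=\sum_{i\in\cC}w_{ij}Y_i$ for weights that do not depend on outcomes. Matching and convexified matching with fixed tuning are linear rules.

A \emph{subgroup} is a nonempty set $S\subseteq\cT$. The error of a rule on $S$ is
\[
R(S)=\sup_{f\in K}\Big\{\E_f\Big(\frac{1}{|S|}\sum_{j\in S}\widehat Y_j-\bar f_S\Big)^2\Big\}^{1/2}.
\]
We compare it with the minimax error
\[
r(S)=\inf_{\widehat m}\sup_{f\in K}\big\{\E_f(\widehat m-\bar f_S)^2\big\}^{1/2},
\]
where the infimum is over all estimators of this one number.

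\begin{definition}
The \emph{price} of a rule on a family $\cS$ of subgroups is the smallest $\kappa$ such that $R(S)\le\kappa\,r(S)$ for all $S\in\cS$. The \emph{price of coherence} is the infimum of the price over all rules. Unless specified otherwise, $\cS$ contains every subgroup.
\end{definition}

Each subgroup is evaluated separately, so the definition contains no charge for multiple comparisons. If the answers did not have to add up, the price would be one.

\subsection{Two Known Facts}

For weights $w\in\R^{\cC}$, let $b_S(w)=\sup_{f\in K}|\bar f_S-\sum_iw_if_i|$ be the worst bias. The first fact is that weighting is nearly optimal for one subgroup.

\begin{proposition}[Donoho \cite{Don94}]\label{prop:donoho}
For every model, design and subgroup,
\[
r_{\lin}(S)^2:=\min_w\big\{b_S(w)^2+\sigma^2|w|^2\big\}\le\tfrac54\,r(S)^2 .
\]
In particular, $r_{\lin}(S)\le1.12\,r(S)$.
\end{proposition}

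The second concerns the ball of radius $\rho$ in an RKHS $\cH$ with feature map $\phi$. In this model,
\[
b_S(w)=\rho\,\Big\|\frac1{|S|}\sum_{j\in S}\phi_{x_j}-\sum_{i\in\cC}w_i\phi_{x_i}\Big\|_{\cH}.
\]
The minimizer in Proposition~\ref{prop:donoho} is therefore the average over $j\in S$ of the vectors
\begin{equation}\label{eq:ridge}
w_{\cdot j}=\big(G+\sigma^2\rho^{-2}I\big)^{-1}\big(\langle\phi_{x_i},\phi_{x_j}\rangle\big)_{i\in\cC},
\end{equation}
where $G$ is the Gram matrix of the controls. Thus the \emph{ridge rule} \eqref{eq:ridge} has $R(S)=r_{\lin}(S)$ for all $S$ at once \cite{Spe79,HMZ19}, and its price is at most $1.12$. Its weights may be negative.

\section{Characterization: Hilbert Balls of Known Radius}

\subsection{The Norm}

Let $X\neq\{0\}$ be a real Banach space, and consider the outcome model
\begin{equation}\label{eq:model}
f_0(x)=\langle\beta,x\rangle,\qquad\beta\in X,\quad\|\beta\|\le1,
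\end{equation}
where the covariates are feature vectors in the dual space $X^*$. This is the model under which imbalance is measured by $\|x_j-\sum_iw_{ij}x_i\|_*$. Let $\kappa(X)$ be the supremum of the price of coherence over all designs. Define $\kappa_{\lin}(X)$ in the same way, allowing only linear rules.

The Banach--Mazur distance $D(X)$ from Hilbert space is the infimum of the numbers $D$ for which some Hilbert norm satisfies $\|\beta\|\le\|\beta\|_{\cH}\le D\|\beta\|$ on $X$. It is infinite if there is no such norm.

\begin{theorem}\label{thm:main}
For every Banach space $X\neq\{0\}$,
\[
\frac{D(X)^{1/3}}{10}\le\kappa(X)\le\kappa_{\lin}(X)\le1.12\,D(X),
\qquad
\kappa_{\lin}(X)\ge\frac{D(X)^{1/2}}{6}.
\]
Both lower bounds remain true if only matched designs are allowed. In particular, the price of coherence in model \eqref{eq:model} is bounded over all designs if and only if $X$ is isomorphic to a Hilbert space.
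\end{theorem}

For example, $D(\ell_q^p)=p^{|1/q-1/2|}$. Among the $\ell_q$ balls in $\R^p$, only the Euclidean ball avoids a price that grows as a power of $p$. For the $\ell_1$ ball the worst price is at least $p^{1/6}/10$, whatever combination of thresholding, debiasing and weighting is used.

\begin{remark}
Noise is essential to the first inequality. If $\sigma=0$, impute with any $\widehat\beta$ in the unit ball that fits the controls exactly. The vectors $\pm(\widehat\beta-\beta)/2$ lie in the ball and produce identical data, so the error on each $S$ is at most $2r(S)$, whatever the norm.
\end{remark}

\begin{remark}
The supremum defining $\kappa(X)$ ranges over all feature vectors and noise levels. The theorem does not assert a large price in each design, or when the features are confined to a prescribed set. Section~\ref{sec:holder} treats a standard model with a fixed noise level and sampled covariates.
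\end{remark}

\begin{remark}
For a linear rule, the bias-aware interval of the form used in \cite{AK21,HL24} has half-length $b_S(w)+z\sigma|w|$, where $z$ is a normal quantile. At a fixed confidence level this is within constant factors of $R(S)$. Our lower bounds for linear rules therefore also apply to the lengths of these intervals, compared with the shortest such interval for each subgroup.
\end{remark}

\paragraph{Idea of the Proof}
Regressing the imputations on the covariates turns a rule of price $\kappa$ into an estimator of $\beta$. In units of the noise, its bias has Euclidean length $O(\kappa)$, because each subgroup could have used least squares. We let $\beta$ be a sum of $k\asymp\kappa^2$ independent pieces, each of length one in these units. The sum has length about $\sqrt{k}$, which exceeds the bias, so the estimator must correlate with a typical piece. Removing one piece changes the law of the data by a bounded amount. Hence the estimator must also fluctuate in the direction of a piece that is absent. These fluctuations are limited, because each subgroup could also have reported zero. A duality argument selects the design and the pieces so that the two requirements are incompatible unless $D(X)=O(\kappa^3)$.

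\subsection{The Radius}

The ridge rule uses the radius of the ball, which in practice is estimated, as is $\|f_0\|_{\cH}$ in \cite{HL24}. Let $X$ be a Hilbert space, and write $R_\rho$ and $r_\rho$ for the errors over the ball of radius $\rho$. The \emph{adaptive price} of a rule on $[\rho_1,\rho_2]$ is the smallest $\kappa$ with $R_\rho(S)\le\kappa\,r_\rho(S)$ for all subgroups $S$ and all $\rho\in[\rho_1,\rho_2]$.

\begin{theorem}\label{thm:radius}
Let $X$ be a Hilbert space, $0<\rho_1\le\rho_2$, and $\Lambda=\rho_2/\rho_1$. In every design, the ridge rule with radius $\sqrt{\rho_1\rho_2}$ has adaptive price at most $1.12\sqrt\Lambda$. If $\dim X\ge\Lambda^2$, there is a matched design in which every rule has adaptive price at least $\sqrt\Lambda/3$.
\end{theorem}

For a single linear functional, adaptation typically costs a logarithmic factor \cite{Lep90,BL96}. With all subgroups the cost is polynomial. The lower bound covers cross-validation and every other way of learning the radius from the outcomes.

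\section{Remedies: Prespecified Subgroups and Nonlinear Rules}

We return to a general model $K$. Suppose the analyst commits to a list of $M$ subgroups, which may include all the singletons. Each has a nearly optimal weighting estimate by Proposition~\ref{prop:donoho}, and these estimates can be reconciled by fitting one table to them. A least squares fit gives a linear rule. A fit in the maximum norm gives a nonlinear rule, which is an instance of the polyhedral estimate of Juditsky and Nemirovski \cite{JN20}. The next theorem shows that each has the best possible order in its class. It also gives a bound that does not depend on the list.

\begin{theorem}\label{thm:list}
Fix a model, a design and a family of $M$ subgroups. Let $\nu\le|\cC|$ be the dimension of the span of the possible vectors of control means.
\begin{enumerate}
\item[(i)] Some rule has price at most $C\min\{\sqrt{\log(2M)},\,(1+\nu)^{1/3}\}$.
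\item[(ii)] Some linear rule has price at most $1.12\sqrt M$.
\end{enumerate}
Conversely, for each $M\ge8$ there are a model, a design and a family of at most $M$ subgroups on which every rule has price at least $c\sqrt{\log M}$. There are also a model, a design and such a family on which every linear rule has price at least $c\sqrt M$.
\end{theorem}

\begin{remark}
Choosing weights before seeing outcomes is a principal attraction of matching. In a symmetric convex model it costs at most $12\%$ for one subgroup. For $M$ subgroups it can cost a factor of order $\sqrt{M/\log M}$.
\end{remark}

\begin{remark}
The last example in the proof gives $\kappa_{\lin}(\ell_\infty^p)\ge c\sqrt p$ when $p$ is a power of two. The upper bound of Theorem~\ref{thm:main} is thus attained for linear rules. By part (i), however, $\kappa(X)\le Cp^{1/3}$ for every $p$-dimensional space. Nonlinear rules can therefore be polynomially better than linear ones even for all subgroups, which is why Theorem~\ref{thm:main} needs a separate argument for them.
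\end{remark}

\section{Application: H\"older Smooth Outcomes}\label{sec:holder}

Let each group have $n$ units. Their covariates are independent, with one density for the treated and one for the controls, both bounded above and away from zero on $[0,1]^d$. Fix $\sigma>0$ and $\alpha>d/2$, and put $\ell=\lceil\alpha\rceil-1$. Assume that the partial derivatives of $f_0$ of orders $0,\dots,\ell$ are bounded by one, and that those of order $\ell$ are $(\alpha-\ell)$-H\"older with constant one. All errors are conditional on the covariates. Constants may depend on $\alpha$, $d$, $\sigma$ and the density bounds.

We summarize a rule by its errors on individuals and on large subgroups,
\[
\Rind=\max_{j\in\cT}R(\{j\}),\qquad\Ragg=\max_{|S|\ge n/2}R(S).
\]
Taken separately, their best orders are $\epsilon_n=n^{-\alpha/(2\alpha+d)}$ and $n^{-1/2}$.

\begin{theorem}\label{thm:holder}
In this setting, the following hold with probability tending to one over the covariates.
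\begin{enumerate}
\item[(i)] Every rule satisfies $\Rind\,\Ragg^{d/(2\alpha)}\ge c\,n^{-1/2}$.
\item[(ii)] For every $a\in[n^{-1/2},\epsilon_n]$, some linear rule has $\Ragg\le Ca$ and $\Rind\,a^{d/(2\alpha)}\le Cn^{-1/2}$.
\item[(iii)] The price of coherence for all subgroups lies between $cn^\gamma$ and $Cn^\gamma$, where
\[
\gamma=\frac{d^2}{2(2\alpha+d)^2}.
\]
The upper bound is attained by a linear rule.
\end{enumerate}
\end{theorem}

At one end of the tradeoff, a rule with $\Rind\le C\epsilon_n$ has $\Ragg\ge c\epsilon_n$. Some subgroup containing at least half of the treated units then has a worst-case error of the same order as a single person. At the other end, root-$n$ accuracy on all large subgroups forces $\Rind\ge cn^{-1/2+d/(4\alpha)}$. For a Lipschitz function of one covariate, the individual rate falls from $n^{-1/3}$ to $n^{-1/4}$.

\section{Conclusion}

We studied whether individual imputations can add up to nearly optimal answers for all subgroups. For norm-bounded linear models with Gaussian noise and squared error, this is possible uniformly over designs exactly when the norm is equivalent to a Hilbert norm. This gives a reason, beyond tractability, for the kernel model in \cite{HL24}. In other symmetric convex models, a prespecified list of subgroups costs only a logarithmic factor if the weights may depend on outcomes.

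Our bounds do not determine the best exponents relating $\kappa(X)$ to $D(X)$. The lower bounds apply to couplings as a special case, but the rules that give our upper bounds are not restricted to nonnegative weights. We also leave open the corresponding characterization for confidence intervals centered at nonlinear rules.

\appendix
\section{Proofs}

We use the following Gaussian identity throughout. The likelihood ratio of $N(\theta,I)$ with respect to $N(\theta',I)$ has second moment $e^{|\theta-\theta'|^2}$ under $\theta'$. By the Cauchy--Schwarz inequality, every statistic $g$ that is square integrable under $\theta'$ satisfies
\begin{align}
\E_\theta|g|&\le e^{|\theta-\theta'|^2/2}\,(\E_{\theta'}g^2)^{1/2},\label{eq:change}\\
|\E_\theta g-\E_{\theta'}g|&\le\big(e^{|\theta-\theta'|^2}-1\big)^{1/2}\,(\mathrm{Var}_{\theta'}\,g)^{1/2}.\label{eq:hcr}
\end{align}

\subsection{Proof of Theorem \ref{thm:main}}

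The proof rests on two lemmas for $X=(\R^p,\|\cdot\|)$. The first selects the covariance of the design. It is a matrix form of the classical duality for factorization through Hilbert space \cite{LP68,Pis86}. Define the compact convex sets
\[
\mathcal A=\mathrm{conv}\{\beta\beta^\top:\|\beta\|\le1\},\qquad
\mathcal B=\mathrm{conv}\{xx^\top:\|x\|_*\le1\}.
\]

\begin{lemma}\label{lem:dual}
There are positive definite matrices $A\in\mathcal A$, $B\in\mathcal B$ and $Q$ such that $QAQ=B$ and $F:=\tr(QA)\ge D(X)/2$.
\end{lemma}

\begin{proof}
For $Q\succ0$, put $\Psi(Q;A,B)=\frac12\{\tr(QA)+\tr(Q^{-1}B)\}$. We have
\[
\max_{A\in\mathcal A}\tr(QA)=\max_{\|\beta\|\le1}\beta^\top Q\beta,\qquad
\max_{B\in\mathcal B}\tr(Q^{-1}B)=\max_{\beta^\top Q\beta\le1}\|\beta\|^2 .
\]
The product of these two numbers is at least $D(X)^2$ by the definition of $D(X)$. Hence $\max_{A,B}\Psi(Q;A,B)\ge D(X)$ for each $Q$.

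The function $\Psi$ is continuous, convex in $Q$ and linear in $(A,B)$. By Sion's minimax theorem, some pair in $\mathcal A\times\mathcal B$ has $\inf_Q\Psi\ge D(X)$. Average it with any pair of positive definite matrices in $\mathcal A\times\mathcal B$. Since $\Psi\ge0$, the result is a positive definite pair $(A,B)$ with $\inf_Q\Psi(Q;A,B)\ge D(X)/2$. Now take
\[
Q=A^{-1/2}(A^{1/2}BA^{1/2})^{1/2}A^{-1/2}.
\]
Then $QAQ=B$, so $\tr(Q^{-1}B)=\tr(QA)$ and $F=\Psi(Q;A,B)\ge D(X)/2$.
\end{proof}

The second lemma passes from subgroups to arbitrary linear contrasts.

\begin{lemma}\label{lem:reduce}
Suppose every matched design admits a rule of price at most $\kappa$. Let $Q\succ0$, $s>0$ and $T=sQ^{1/2}$. There is an estimator $\widehat\theta$, based on $y\sim N(\theta,I_p)$, such that whenever $\|T^{-1}\theta\|\le1$,
\begin{equation}\label{eq:contrast}
\big(\E_\theta\langle a,\widehat\theta-\theta\rangle^2\big)^{1/2}\le2\kappa\min\{\|Ta\|_*,\,|a|\}\qquad\text{for all }a\in\R^p .
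\end{equation}
If the rules are linear, then $\widehat\theta$ is linear in $y$.
\end{lemma}

\begin{proof}
Take a finite list of vectors with mean zero and second moment matrix $Q$, for example $\pm\sqrt p\,Q^{1/2}e_l$ for $l=1,\dots,p$. Repeat it to obtain a list of length $n$, use this list for both groups, and set $\sigma^2=n/s^2$. With $\theta=T\beta$, the statistic
\[
y=TQ^{-1}\frac1n\sum_{i\in\cC}x_iY_i
\]
is sufficient and has law $N(\theta,I_p)$.

Let $m(x)=\min\{\|x\|_*,|T^{-1}x|\}$. By using either zero or $\langle T^{-1}x,y\rangle$, one can estimate $\langle\beta,x\rangle$ with worst root mean squared error at most $m(x)$. Take a rule of price at most $\kappa$, with errors $\eta_j=\widehat Y_j-\langle\beta,x_j\rangle$. For every $S\subseteq\cT$ and $\|\beta\|\le1$, it follows that
\begin{equation}\label{eq:sums}
\Big\{\E_\beta\Big(\sum_{j\in S}\eta_j\Big)^2\Big\}^{1/2}\le\kappa\,m\Big(\sum_{j\in S}x_j\Big).
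\end{equation}

Put $\widehat\beta=Q^{-1}n^{-1}\sum_{j\in\cT}x_j\widehat Y_j$. Given $x\ne0$, let $q_j=\langle x,Q^{-1}x_j\rangle$, and rescale $x$ so that $\max_j|q_j|=1$. Independently of the data, form random sets $S^+$ and $S^-$, where $S^\pm$ includes each $j$ independently with probability $(1\pm q_j)/2$. Then
\[
\langle x,\widehat\beta-\beta\rangle=\frac1n\sum_jq_j\eta_j=\frac1n\,\E_{S^\pm}\Big[\sum_{j\in S^+}\eta_j-\sum_{j\in S^-}\eta_j\Big].
\]
Write $u^\pm=n^{-1}\sum_{j\in S^\pm}x_j$. By Minkowski's inequality and \eqref{eq:sums}, the root mean square of the last display is at most $\kappa\,\E[m(u^+)+m(u^-)]$.

The vector $u^\pm$ has mean $\pm x/2$ and total variance at most $\tr(Q)/n$. The function $m$ is even, homogeneous and Lipschitz. It is also bounded away from zero on the set of rescaled vectors $x$, which does not depend on $n$. For large $n$ we therefore have $\E[m(u^+)+m(u^-)]\le2m(x)$ for all such $x$.

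Finally, let $\widehat\theta=\E[T\widehat\beta\mid y]$, which is an estimator by sufficiency. Jensen's inequality with $x=Ta$ gives \eqref{eq:contrast}. Gaussian conditional expectation preserves linearity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Upper bound.} Suppose $\|\beta\|\le\|\beta\|_{\cH}\le D\|\beta\|$, and use the ridge rule for the unit ball of $\cH$. Its error over the unit ball of $X$ is at most $D$ times its error over the unit ball of $\cH$. The latter is at most $1.12$ times the minimax error over the ball of $\cH$, which is contained in the ball of $X$. Thus the price is at most $1.12D$.

\emph{Preparation for the lower bounds.} Assume first that $X=(\R^p,\|\cdot\|)$. Let $\kappa$ exceed the supremum of the price of coherence over matched designs, so that $\kappa>1$, and put $\lambda=2\kappa$. Take $A,B,Q,F$ from Lemma~\ref{lem:dual}. For a value of $s$ chosen below, take $T$ and $\widehat\theta$ from Lemma~\ref{lem:reduce}. Call $\theta$ \emph{feasible} if $\|T^{-1}\theta\|\le1$. Set
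\[
\Sigma=\frac{TAT}{s^2F},\qquad\text{so that }\tr(\Sigma)=1 .
\]
The second term of the minimum in \eqref{eq:contrast} gives
\begin{equation}\label{eq:bias}
|\E_\theta\widehat\theta-\theta|\le\lambda\qquad\text{for feasible }\theta .
\end{equation}
The first term gives $\E_\theta\langle x,T^{-1}\widehat\theta\rangle^2\le(\lambda+1)^2$ whenever $\|x\|_*\le1$. The matrix $B$ is an average of matrices $xx^\top$ with $\|x\|_*\le1$, and $QAQ=B$ implies $\Sigma=(s^2/F)\,T^{-1}BT^{-1}$. Therefore
\begin{equation}\label{eq:energy}
\E_\theta\big[\widehat\theta^\top\Sigma\,\widehat\theta\big]\le\frac{(\lambda+1)^2s^2}{F}\qquad\text{for feasible }\theta .
\end{equation}
At $\theta=0$, the same argument allows $\lambda$ in place of $\lambda+1$.

Write $A=\E\,\xi\xi^\top$ for a finitely supported random vector $\xi$ with $\|\xi\|\le1$. Then $\E|T\xi|^2=s^2F$.

\emph{Arbitrary rules.} Choose
\[
k=\lceil4\lambda^2\rceil,\qquad s=2k/\sqrt F .
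\]
Reweight the law of $\xi$ by the density $|T\xi|^2/(s^2F)$. Under the new law let $z'=\pm T\xi/|T\xi|$, with an independent fair sign. Computing in terms of the original law of $\xi$, we get
\[
\E\,z'z'^\top=\Sigma,\qquad
\E\|T^{-1}z'\|=\frac{\E[\|\xi\|\,|T\xi|]}{s^2F}\le\frac1{s\sqrt F}=\frac1{2k}.
\]
By Markov's inequality, the event $\|T^{-1}z'\|\le1/k$ has probability at least $1/2$. Let $z$ have the law of $z'$ conditioned on this event. Then $z$ is symmetric and
\[
|z|=1,\qquad\|T^{-1}z\|\le1/k,\qquad\E\,zz^\top\preceq2\Sigma .
\]

Draw independent copies $z_1,\dots,z_k$ and put $\theta=z_1+\dots+z_k$. Both $\theta$ and $\theta-z_1$ are always feasible, and $\E|\theta|^2=k$. By exchangeability and \eqref{eq:bias},
\[
\E\,\E_\theta\langle z_1,\widehat\theta\rangle
=\frac1k\,\E\langle\theta,\E_\theta\widehat\theta\rangle
\ge\frac{k-\lambda\sqrt k}{k}\ge\frac12 .
\]
For an upper bound, apply \eqref{eq:change} with $\theta'=\theta-z_1$. When the data are generated from $\theta-z_1$, the estimator $\widehat\theta$ is independent of $z_1$. Hence, by \eqref{eq:energy},
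\begin{align*}
\E\,\E_\theta\langle z_1,\widehat\theta\rangle
&\le\sqrt e\,\big(\E\,\E_{\theta-z_1}\langle z_1,\widehat\theta\rangle^2\big)^{1/2}
\le\sqrt{2e}\,\big(\E\,\E_{\theta-z_1}[\widehat\theta^\top\Sigma\,\widehat\theta]\big)^{1/2}\\
&\le\frac{\sqrt{2e}\,(\lambda+1)s}{\sqrt F}=\frac{2\sqrt{2e}\,(\lambda+1)k}{F}.
\end{align*}
Since $\lambda+1\le3\kappa$ and $k\le17\kappa^2$, the two bounds give
\[
D(X)\le2F\le8\sqrt{2e}\cdot51\,\kappa^3<1000\,\kappa^3 .
\]
Letting $\kappa$ decrease to the supremum proves the first lower bound.

\emph{Linear rules.} Now let $\kappa$ exceed the corresponding supremum for linear rules, take $s=1$, and write $\widehat\theta=Ly$. By \eqref{eq:bias}, $|(I-L)T\xi|\le\lambda$, so
\[
\tr\big((I-L)\Sigma\big)=F^{-1}\,\E\langle T\xi,(I-L)T\xi\rangle\le\lambda/\sqrt F .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:energy} at zero,
\[
\tr(L\Sigma)\le\big\{\tr(\Sigma)\,\tr(L^\top\Sigma L)\big\}^{1/2}\le\lambda/\sqrt F .
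\]
Adding gives $1\le4\kappa/\sqrt F$. Thus $\kappa\ge\sqrt{D(X)/32}\ge\sqrt{D(X)}/6$.

\emph{Infinite dimensions.} Let $E$ be a finite-dimensional subspace of $X^*$. A design with covariates in $E$ depends on $\beta$ only through its restriction to $E$. The restrictions of the unit ball of $X$ are dense in the unit ball of $E^*$. The lower bounds already proved therefore hold for $X$ with $D(E^*)=D(E)$ in place of $D(X)$. The distance of a Banach space from Hilbert space is the supremum of the distances of its finite-dimensional subspaces \cite{Joi66,LP68}. Hence $\sup_ED(E)=D(X^*)=D(X)$, which completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:radius}}

\begin{proof}
Let $\rho_0=\sqrt{\rho_1\rho_2}$. The worst bias of fixed weights is proportional to the radius. The ridge rule with radius $\rho_0$ therefore satisfies
\[
R_\rho(S)\le\max\{1,\rho/\rho_0\}\,r_{\lin,\rho_0}(S),\qquad
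r_{\lin,\rho_0}(S)\le\max\{1,\rho_0/\rho\}\,r_{\lin,\rho}(S).
\]
The product of the two factors is at most $\sqrt\Lambda$. Proposition~\ref{prop:donoho} gives the upper bound.

For the lower bound, let $p=\lceil\Lambda^2\rceil$, give both groups the same $p$ orthonormal covariates, and take $\sigma=\rho_0$. After rescaling the outcomes, $Y\sim N(\beta,I_p)$ and the extreme radii are $\Lambda^{-1/2}$ and $\Lambda^{1/2}$. Consider a rule of adaptive price $\kappa$. Comparison with the zero estimator at the small radius gives
\[
\E_0\widehat Y_j^2\le\kappa^2/\Lambda\qquad\text{for each }j .
\]
Comparison with $\sum_{j\in S}Y_j$ at the large radius shows that $\sum_{j\in S}\widehat Y_j$ has bias at most $\kappa\sqrt{|S|}$ whenever $|\beta|^2\le\Lambda$.

Let $\beta$ be uniform on $\{-\mu,\mu\}^p$, where $\mu^2=\Lambda/p$. Apply the bias bound to the sets of positive and of negative coordinates. This gives
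\[
\E_\beta\langle\beta,\widehat Y\rangle\ge\Lambda-\mu\kappa\sqrt{2p}=\Lambda-\kappa\sqrt{2\Lambda}.
\]
Let $L_\beta$ be the likelihood ratio with respect to $\beta=0$, and let $G_j$ be the average of $\beta_jL_\beta$ over $\beta$. With $\beta'$ an independent copy of $\beta$,
\[
\E_0G_j^2=\E\big[\beta_j\beta_j'e^{\langle\beta,\beta'\rangle}\big]=\mu^2\sinh(\mu^2)\cosh^{p-1}(\mu^2)\le\sinh(1)\,e^{1/2}\mu^4\le2\mu^4,
\]
because $\mu^2\le1$ and $p\mu^4\le1$. Consequently,
\[
\E\,\E_\beta\langle\beta,\widehat Y\rangle=\sum_j\E_0[\widehat Y_jG_j]\le p\cdot\frac{\kappa}{\sqrt\Lambda}\cdot\sqrt2\,\mu^2=\kappa\sqrt{2\Lambda}.
\]
The two bounds give $\kappa\ge\sqrt{\Lambda/8}\ge\sqrt\Lambda/3$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:list}}

\begin{proof}
\emph{Upper bounds in terms of $M$.} We choose the table $g$ in the linear span of the possible vectors of treated means. If $r(S)=0$, Proposition~\ref{prop:donoho} shows that $\bar f_S=0$ on $K$, so every such table is exact on $S$. Discard these subgroups. For the others, let $\widehat m_S$ be the optimal linear estimator of $\bar f_S$, and define the vector
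\[
Z(g)=\big((\bar g_S-\widehat m_S)/r(S)\big)_{S\in\cS}.
\]
At the true $f$, each coordinate of $Z(f)$ is Gaussian with second moment at most $5/4$.

If $g$ minimizes $\|Z(g)\|_\infty$, then $|\bar g_S-\bar f_S|\le2r(S)\|Z(f)\|_\infty$. Since $\E\|Z(f)\|_\infty^2\le C\log(2M)$, this proves the first bound in (i).

If $g$ is the minimum-norm minimizer of $|Z(g)|$, then $g$ is linear in the outcomes, and $Z(g)-Z(f)$ is an orthogonal projection of $-Z(f)$. Hence $\E|Z(g)-Z(f)|^2\le5M/4$, which proves (ii).

\emph{Upper bound in terms of $\nu$.} Rescale so that $\sigma=1$. Let $V=\{f_{\cC}:f\in K\}$, and project the outcomes onto the span of $V$. This gives $y=\theta+\varepsilon$, where $\theta=f_{\cC}$ and $\varepsilon$ is standard Gaussian in dimension $\nu$. For $t\ge1$, let $\Pi$ be the Euclidean projection onto $tV$. Impute with the minimum-norm vector $g\in tK$ such that $g_{\cC}=\Pi(y)$.

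The function $\Phi(\theta)=\frac12\E\,\mathrm{dist}(\theta+\varepsilon,tV)^2$ is convex and even, so it is minimized at zero. Its gradient is $\theta-\E\,\Pi(\theta+\varepsilon)$ and is $1$-Lipschitz. For $\theta\in V$, smoothness and then convexity give
\[
|\nabla\Phi(\theta)|^2\le2\{\Phi(\theta)-\Phi(0)\}\le\frac2t\{\Phi(t\theta)-\Phi(0)\}\le\frac\nu t .
\]
The last step uses $t\theta\in tV$.

Let $w$ attain $r_{\lin}(S)$. Since $g-f\in(t+1)K$,
\[
|\bar g_S-\bar f_S|\le(t+1)\,b_S(w)+|\langle w,\Pi(y)-\theta\rangle| .
\]
The inner product has mean at most $|w|\sqrt{\nu/t}$ in absolute value. Its variance is at most $|w|^2$ by the Gaussian Poincar\'e inequality, because $\Pi$ is $1$-Lipschitz. Thus $R(S)\le(t+2+\sqrt{\nu/t})\,r_{\lin}(S)$. Taking $t=(1+\nu)^{1/3}$ completes (i).

\emph{Lower bound for arbitrary rules.} Let $p$ be the largest power of two with $3p\le M$. Give both groups the covariates $e_1,\dots,e_p$, take $\sigma=1$, and let $\|\beta\|_1\le\rho$, where $\rho^2=(\log p)/2$. List the singletons and, for each row of a Hadamard matrix of order $p$, its nonempty sets of positive and of negative coordinates.

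Comparison with the zero estimator shows that a rule of price $\kappa$ has $\E_0\langle h,\widehat Y\rangle^2\le4\kappa^2\rho^2$ for every row $h$. Averaging over the rows gives $\E_0|\widehat Y|^2\le4\kappa^2\rho^2$. Hence some $j$ has $\E_0\widehat Y_j^2\le4\kappa^2\rho^2/p$. On the other hand, $r(\{j\})\le1$. At $\beta=\rho e_j$, \eqref{eq:change} therefore gives
\[
\rho-\kappa\le\E_\beta\widehat Y_j\le\frac{2\kappa\rho\,e^{\rho^2/2}}{\sqrt p}=2\kappa\rho\,e^{-\rho^2/2}\le2\kappa .
\]
So $\kappa\ge\rho/3\ge c\sqrt{\log M}$.

\emph{Lower bound for linear rules.} Let $n$ be the largest power of two with $4n\le M$, and let $H$ be an orthogonal $n\times n$ matrix with entries $\pm n^{-1/2}$. The parameter is $(u,v)\in[-1,1]^{2n}$. There are $n$ controls with mean vector $Hu+v$, and $\sigma=n^{-1/2}$. There are $3n$ treated units, which we name by their means $u_l$, $-u_l$ and $\sqrt n\,v_l$. For $l,i=1,\dots,n$, list the subgroups
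\[
\{u_l\},\qquad\{\sqrt n\,v_l\},\qquad\{u_l,-u_l\},\qquad
S_i=\{\sqrt n\,v_i\}\cup\{\mathrm{sign}(H_{il})\,u_l:l\le n\}.
\]

Consider a linear rule of finite price $\kappa$. The pairs have minimax error zero, so the three blocks of imputations have the form $PY$, $-PY$ and $\sqrt n\,WY$. The sum of the means over $S_i$ is $\sqrt n\,(Hu+v)_i$, which $\sqrt n\,Y_i$ estimates with error $\sqrt n\,\sigma$. The bias of the rule at $(u,v)=(0,e_i)$ then gives
\[
(HP+W)_{ii}\ge1-\kappa\sigma .
\]
Now compare the singletons with the zero estimator. Taking $u=0$ shows that every row of $P$ has $\ell_1$ norm at most $\kappa$. Taking $v=0$ shows the same for $WH$. It follows that $\tr(HP)\le\kappa\sqrt n$ and $\tr(W)=\tr(WHH^\top)\le\kappa\sqrt n$. Summing the last display over $i$ yields $n-\kappa\sqrt n\le2\kappa\sqrt n$. Thus $\kappa\ge\sqrt n/3\ge c\sqrt M$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:holder}}

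\begin{proof}
A \emph{dyadic} number here is one of the form $2^{-m}$ with $m$ a nonnegative integer. Let $s_0$ and $h$ be the largest dyadic numbers not exceeding $n^{-1/(2\alpha)}$ and $n^{-1/(2\alpha+d)}$, respectively. Since $\alpha>d/2$, the quantity $ns_0^d$ grows as a power of $n$.

Apply Bernstein's inequality to the counts and to the Gram matrices of rescaled monomials in each dyadic cube, and take a union bound. With probability tending to one, every dyadic cube $U$ of side $s\ge s_0/4$ contains between $cns^d$ and $Cns^d$ units of each group, and
\begin{equation}\label{eq:gram}
\sum_{i\in\cC:\,x_i\in U}P(x_i)^2\ge c\,ns^d\sup_U|P|^2
\end{equation}
for all polynomials $P$ of degree at most $\ell$. We work on this event. For a subgroup $S$, let $q_U$ be the fraction of $S$ that lies in $U$, and define
\[
v_s(S)^2=\frac1{ns^d}\sum_{U\text{ of side }s}q_U^2 .
\]
By the Cauchy--Schwarz inequality, $v_s(S)\ge n^{-1/2}$. For a singleton, $v_s(S)=(ns^d)^{-1/2}$. If $|S|\ge n/2$, then $q_U\le Cs^d$ and so $v_s(S)\le Cn^{-1/2}$.

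\emph{Step 1: a family of rules.} For dyadic $s\in[s_0,h]$, fit a polynomial of degree $\ell$ by least squares to the controls in each cube of side $s$. By \eqref{eq:gram}, the weights for any point of the cube have squared Euclidean norm at most $C/(ns^d)$, and hence $\ell_1$ norm at most $C$. They reproduce polynomials of degree $\ell$, so Taylor's theorem bounds the bias by $Cs^\alpha$. The fits in different cubes are independent. Therefore
\begin{equation}\label{eq:upper}
R(S)\le C\{s^\alpha+v_s(S)\}\qquad\text{for every }S .
\end{equation}
Since $s\le h$, we have $s^\alpha\le(ns^d)^{-1/2}$. Taking the largest dyadic $s$ with $s^\alpha\le a$ proves (ii). Taking $s=h$ and $s=s_0$ gives
\begin{equation}\label{eq:bench}
r(\{j\})\le C\epsilon_n,\qquad r(S)\le Cn^{-1/2}\quad\text{if }|S|\ge n/2 .
\end{equation}

\emph{Step 2: a lower bound for each subgroup.} For each cube $U$ of side $h$, let $\psi_U$ be a rescaled copy of a fixed smooth function with values in $[0,1]$, equal to one on $U$ and supported in the concentric cube of side $3h$. With $q=(q_U)$, put
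\[
f=ch^\alpha\sum_U\frac{q_U}{|q|}\,\psi_U .
\]
The supports have bounded overlap. Hence $f$ belongs to the H\"older class for small $c$, and $\sum_{i\in\cC}f(x_i)^2\le Cnh^{2\alpha+d}\le C$. Also $\bar f_S\ge ch^\alpha|q|$. By \eqref{eq:change}, an estimator of the subgroup mean with root mean squared error at most $r$ at both zero and $f$ must satisfy $\bar f_S-r\le Cr$. Thus
\begin{equation}\label{eq:lower}
r(S)\ge c\,v_h(S)\ge c\,n^{-1/2}\qquad\text{for every }S .
\end{equation}
In particular, every rule has $\Rind\ge c\epsilon_n$ and $\Ragg\ge cn^{-1/2}$.

\emph{Step 3: proof of (i).} We may assume both errors are finite. Let $C_1$ be a large constant. If $C_1\Ragg>h^\alpha$, the claim follows from $\Rind\ge c\epsilon_n$. Otherwise let $s$ be the smallest dyadic number in $[s_0,h]$ with $s^\alpha\ge C_1\Ragg$. Since $\Ragg\ge cs_0^\alpha$, we also have $s^\alpha\le C\Ragg$.

For any $f$ in the model, split the treated units by the sign of the bias $b_j=\E_f\widehat Y_j-f_j$. One part has at least $n/2$ units. The bias sums over this part and over all of $\cT$ are each at most $n\Ragg$ in absolute value. Hence
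\begin{equation}\label{eq:l1}
\sum_{j\in\cT}|b_j|\le3n\Ragg .
\end{equation}

For each cube $U$ of side $s$, let $\varphi_U$ be a rescaled copy of a fixed smooth function with values in $[0,1]$, supported inside $U$ and equal to one on the concentric cube of side $s/2$. For a small constant $c_1$ and any signs $\omega_U$, the function $f_\omega=c_1s^\alpha\sum_U\omega_U\varphi_U$ belongs to the class. Let $J$ be the set of treated units in the central cubes. These cubes are unions of dyadic cubes of side $s/4$, so $|J|\ge cn$. Write $U(j)$ for the cube containing $x_j$, and let the signs be independent and fair. By \eqref{eq:l1}, for $C_1$ large enough,
\[
\frac1{|J|}\sum_{j\in J}\E_\omega\big[\omega_{U(j)}\,\E_{f_\omega}\widehat Y_j\big]\ge c_1s^\alpha-\frac{3n\Ragg}{|J|}\ge\frac{c_1s^\alpha}2 .
\]
Hence there are a unit $j$ and two sign vectors, differing only at $U(j)$, under which the means of $\widehat Y_j$ differ by at least $c_1s^\alpha$. The corresponding vectors of control means have squared distance at most $Cns^{2\alpha+d}\le C$. By \eqref{eq:hcr},
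\[
c_1s^\alpha\le C\,(ns^{2\alpha+d})^{1/2}\,\Rind .
\]
Thus $\Rind\ge c(ns^d)^{-1/2}$. Together with $s^\alpha\le C\Ragg$, this proves (i).

\emph{Step 4: proof of (iii).} By \eqref{eq:bench}, a rule of price $\kappa$ has $\Rind\le C\kappa\epsilon_n$ and $\Ragg\le C\kappa n^{-1/2}$. Part (i) gives
\[
\kappa^{(2\alpha+d)/(2\alpha)}\ge c\,n^{d^2/(4\alpha(2\alpha+d))},
\]
that is, $\kappa\ge cn^\gamma$.

Conversely, merging cubes can only increase $\sum_Uq_U^2$, so $v_s(S)\le(h/s)^{d/2}v_h(S)$ for $s\le h$. By \eqref{eq:upper} and \eqref{eq:lower}, the rule of Step 1 has price at most
\[
C\big\{s^\alpha\sqrt n+(h/s)^{d/2}\big\}.
\]
Take the largest dyadic $s$ with $s^\alpha\le n^{\gamma-1/2}$. It lies in $[s_0,h]$, and both terms are of order $n^\gamma$.
\end{proof}

\end{document}
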